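\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wr}{Wr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{On the Intrinsic Wrapping Rate of Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tightly convex sets can enclose the reachsets of a Neural ODE over long time horizons. Suppose the linearized flow shrinks the initial ball at rates $a_1\le\dots\le a_n$. We show that the semi-axes of the smallest enclosing ellipsoid generically decay at the $n$ smallest nonzero sums $\sum_i\alpha_ia_i$ with $\alpha_i\in\N$. The ellipsoid of Stochastic Lagrangian Reachability is exponentially larger if $a_n>2a_1$ and diverges if $a_n>3a_1$, even when its optimization problem is solved exactly. Removing the exponential volume overhead takes $e^{h^\star t+o(t)}$ convex pieces, where $h^\star=\sum_i(a_n/2-a_i)_+$. With fewer pieces, the optimal overhead follows a water-filling law. This law is exact outside an explicit exceptional case, hence in all dimensions up to six, and it fails in dimension seven. Finally, for contracting systems, one finite sample of trajectories yields nearly smallest ellipsoids at all times simultaneously.
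\end{abstract}

\section{Introduction}
Reachability tools for Neural ODEs \cite{chen} usually enclose the reachable states in convex sets. Their main difficulty is the \emph{wrapping effect}: the enclosure outgrows the true reachset as errors are passed from one time step to the next.

Stochastic Lagrangian Reachability (SLR), due to Gruenbacher et al.\ \cite{slr}, passes on no errors. At each time it takes the shape of an ellipsoid from the sensitivity matrix of the center trajectory, following \cite{lrtng}, and obtains the radius by global optimization over the initial ball. The limit of this procedure is described in \cite{slr} as the smallest enclosing ellipsoid. What is proved there concerns the smallest radius for the prescribed shape.

SLR thus isolates a question that is hidden in step-by-step methods. \emph{How much wrapping remains when every optimization is exact, and how much of it is due to the metric and how much to convexity itself?} Both contributions can be exponential. Consider
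\[
\partial_tx_1=-x_1,\qquad \partial_tx_2=-6x_2+4x_1^2,
\]
whose flow is $(e^{-t}x_1,\;e^{-6t}x_2+(e^{-2t}-e^{-6t})x_1^2)$. A disc around the origin becomes a thin parabolic arc with area of order $e^{-7t}$. The smallest ellipse around it has area of order $e^{-3t}$. The SLR ellipse has semi-axes of order $e^{3t}$ and $e^{-2t}$, so its area \emph{grows} like $e^t$.

\medskip\noindent\textbf{Summary of results.} We answer the question in terms of the Lyapunov exponents of the center trajectory. The results cover fixed initial balls of contracting systems, and small balls of expanding or chaotic systems up to their predictability horizon.
\begin{itemize}\itemsep0em
\item We find the exponential rate of every semi-axis of the smallest ellipsoid and of the SLR ellipsoid (Theorem~\ref{thm:axes}).
\item We find the least total volume of a cover by $e^{ht}$ arbitrary convex sets (Theorem~\ref{thm:split}). In an exceptional case, which requires $n\ge7$, we obtain only two-sided bounds, and we show that the formula can fail there (Proposition~\ref{prop:seven}).
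\item In every dimension, we find how many convex pieces are needed to remove exponential wrapping (Theorem~\ref{thm:threshold}).
\item The lower bounds require a nondegeneracy condition. It holds after almost every small change of coordinates, and at all equilibria for almost all network weights (Theorem~\ref{thm:generic}).
\item We give a variant of SLR that is nearly optimal in volume, with a sample size independent of the horizon (Theorem~\ref{thm:alg}).
\end{itemize}

\section{Related Work}
\noindent\textbf{Lagrangian and sampling-based reachability.} The metric of LRT-NG \cite{lrtng} minimizes volume for the linearized flow. That tool also intersects its ellipsoid with a Euclidean ball, and GoTube \cite{gotube} uses balls alone. These enclosures are convex, so our lower bounds apply to them. Lew, Bonalli and Pavone \cite{lew} estimate convex hulls of reachsets from boundary samples with second-order Hausdorff error, an idea we use in Theorem~\ref{thm:alg}. Liu et al.\ \cite{liu} prove minimax sample bounds for reachset estimation. Bounds on absolute distance do not control the relative error in the thin directions, on which the volume depends.

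\smallskip\noindent\textbf{Convexity and splitting.} It is well known that convex enclosures lose accuracy on bent reachsets. This motivates Taylor models \cite{neher} and set splitting \cite{althoff}. Rei{\ss}ig \cite{reissig} bounds the radius up to which the reachset of a ball stays convex, using an analogue for logarithmic norms of our quantity $a_n-2a_1$. We quantify the loss beyond that range (Table~\ref{tab}). Estimation entropy \cite{liberzon} counts pieces of prescribed diameter. Our pieces may have any diameter and shape.

\smallskip\noindent\textbf{Sums of Lyapunov exponents.} Expansions in such sums are Lyapunov's first method \cite{lyapunov}. They reappear in Koopman spectra \cite{mezic}, in nonstationary normal forms \cite{kalinin}, and in the growth of higher derivatives \cite{dressler}. Lemma~\ref{lem:exp} is a version of this classical tool.

\smallskip\noindent\textbf{Affine curvature.} Bounding a determinant by its lowest Taylor monomials is the method of Bombieri and Pila \cite{bp}. The closest precedent for our lower bounds is Gressman's theorem \cite{gressman} on Oberlin's condition \cite{oberlin}, which bounds how much of a fixed curved submanifold a convex set can contain. We borrow his use of $SL_k$-invariants and his construction of balanced spaces of polynomials. A reachset has $n$ different length scales, and Lemma~\ref{lem:curved} is an inequality that respects all of them.

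\begin{table}[t]
\centering
\caption{Generic growth rate of the ratio of enclosing volume to reachset volume. Here $\kappa_i$ is the $i$-th smallest nonzero sum of the rates $a_1,\dots,a_n$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Enclosure & Rate\\
\midrule
Lagrangian ellipsoid \cite{lrtng,slr} with exact radius & $n(a_n-2a_1)_+$\\
Smallest ellipsoid, or convex hull & $\sum_{i\le n}(a_i-\kappa_i)$\\
Best $e^{ht}$ convex sets & zero if and only if $h\ge\sum_i(a_n/2-a_i)_+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}
Throughout, $n\ge2$ is fixed, $\N$ contains $0$, and $x_+=\max(x,0)$. A function is \emph{subexponential} if it is $O(e^{\epsilon t})$ on $[0,\infty)$ for every $\epsilon>0$. Rates are taken as $t\to\infty$ along equally spaced time steps $t_1,t_2,\dots$, and $X\doteq Y$ means $\ln(X/Y)=o(t)$.

\smallskip\noindent\textbf{Neural ODE.} We consider $\partial_tx=f(x,t)$ on $\R^n$, where $f$ and all its $x$-derivatives are continuous and are bounded on bounded sets, uniformly in $t\ge0$. Networks with smooth activations and bounded continuous inputs qualify. Let $\chi_t$ be the flow from time $0$, let $\bar x_t=\chi_t(x_0)$ be the center trajectory, and let $F_t=D\chi_t(x_0)$ be its sensitivity matrix.

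\smallskip\noindent\textbf{Lyapunov exponents.} We assume that $\bar x_t$ is bounded and \emph{Lyapunov regular}:
\begin{equation}\label{eq:regular}
F_t=L_te^{\Lambda t}L_0^{-1},\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n),\quad\lambda_1\ge\dots\ge\lambda_n,
\end{equation}
with $L_t$ and $L_t^{-1}$ subexponential. This holds at equilibria and periodic orbits of autonomous systems. By Oseledets' theorem it also holds for almost every trajectory of a compactly supported invariant measure \cite{barreira}.

\smallskip\noindent\textbf{Reachset.} The reachset is $\cR_t=\chi_t(\cB_0)$, where $\cB_0=B(x_0,\delta_0e^{-st})$. We treat two regimes.
\begin{itemize}\itemsep0em
\item[(C)] \emph{Contraction:} $s=0$, $\lambda_1<0$, and the diameter of $\cR_t$ tends to zero exponentially.
\item[(S)] \emph{Small ball:} $s>\max(\lambda_1,0)$. This describes a ball of radius $\delta\to0$ at the horizon $t=s^{-1}\ln(\delta_0/\delta)$.
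\end{itemize}
In both regimes we put $a_i=s-\lambda_i$, so that $0<a_1\le\dots\le a_n$. The linearized reachset has semi-axes $e^{-a_it+o(t)}$.

\begin{definition}[Ellipsoids]
The \emph{Lagrangian ellipsoid} is $\cB_t=\{x:|F_t^{-1}(x-\bar x_t)|\le\delta_t\}$, with $\delta_t$ the least radius for which it contains $\cR_t$. The \emph{smallest ellipsoid} $\cE_t$ is the ellipsoid of least volume that is centered at $\bar x_t$ and contains $\cR_t$. We denote semi-axes by $\rho_1\ge\dots\ge\rho_n$.
\end{definition}
SLR aims to compute $\cB_t$. By John's theorem, every convex set containing $\cR_t$ has volume at least $c_n\vol\cE_t$, so fixing the center costs only a constant factor.

\begin{definition}[Wrapping ratio]
$\Wr_t(M)$ is the infimum of $\sum_j\vol K_j/\vol\cR_t$ over all covers of $\cR_t$ by at most $M$ convex sets $K_j$.
\end{definition}

\begin{definition}[Sum spectrum]
For $0<b_1\le\dots\le b_n$, let $\kappa_1(b)\le\kappa_2(b)\le\cdots$ list the \emph{weights} $\alpha\cdot b$, $\alpha\in\N^n\setminus\{0\}$, with multiplicity. Put
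\[
w(b)=\sum_{i=1}^n\big(b_i-\kappa_i(b)\big).
\]
\end{definition}
We have $\min(b_i,2b_1)\le\kappa_i(b)\le b_i$, and $w(b)=0$ exactly when $b_n\le2b_1$.

\section{Main Results}
We first replace the flow by a polynomial. We then treat one convex set, many convex sets, genericity, and the algorithm, in that order. Complete proofs of all statements are in the Appendix.

\subsection{Polynomial Expansion of the Flow}
For a power series $P$ with values in $\R^n$, let $P_\alpha\in\R^n$ be the coefficient of $y^\alpha$, and let $P^q$ be the truncation at degree $q$. An \emph{expansion} is a family of formal series $H_t(y)=\bar x_t+L_ty+\cdots$ with subexponential coefficients, such that $L_t$ is as in \eqref{eq:regular} and $H_t(e^{\Lambda t}y)$ formally solves the ODE.

\begin{lemma}\label{lem:exp}
An expansion exists. Fix one, and let $\nu>0$. For every sufficiently large $q$ there is a $C^2$ map $\phi$ on $B(x_0,\delta_0)$, independent of $t$, with $\phi(x_0)=0$ and $D\phi(x_0)=L_0^{-1}$, such that for all large real $t$
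\[
\big\|\chi_t-H_t^q(e^{\Lambda t}\phi)\big\|_{C^2(\cB_0)}\le e^{-\nu t}.
\]
Moreover, $\vol\cR_t\doteq e^{-t\sum_ia_i}$.
\end{lemma}

A \emph{minor} of $P$ is a determinant $\det(P_{\alpha^1},\dots,P_{\alpha^n})$, where the $\alpha^i$ are distinct multi-indices of degree between $1$ and $n$.

\begin{definition}[Nondegeneracy]\label{def:nd}
The system is \emph{nondegenerate} if it has an expansion such that every minor $\cI$ satisfies $|\cI(H_t\circ T_t)|\ge e^{-o(t)}$. Here $T_t$ may be any one family of matrices that commute with $\Lambda$ and have $T_t$ and $T_t^{-1}$ bounded.
\end{definition}
The matrices $T_t$ serve to undo the rotation caused by complex eigenvalues.

\subsection{Semi-Axes of the Enclosing Ellipsoids}
\begin{theorem}[Semi-Axes]\label{thm:axes}
For a nondegenerate system and $i=1,\dots,n$,
\[
\rho_i(\cE_t)\doteq e^{-\kappa_i(a)t},\qquad \rho_i(\cB_t)\doteq e^{-a_it+(a_n-2a_1)_+t}.
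\]
In particular, $\Wr_t(1)\doteq e^{w(a)t}$ and $\vol\cB_t/\vol\cR_t\doteq e^{n(a_n-2a_1)_+t}$. Without nondegeneracy, all of these rates are upper bounds.
\end{theorem}
\noindent\emph{Proof sketch:} The monomial $y^\alpha$ stretches the convex hull by $e^{-(\alpha\cdot a)t}$ in the direction of its coefficient, and the $n$ largest monomials determine the axes. The Lagrangian ellipsoid must absorb the term $y_1^2$ in its thinnest direction, and it can do so only by inflating all directions equally.

\medskip
Since $w(a)\le(n-1)(a_n-2a_1)_+$, the Lagrangian ellipsoid is exponentially larger than the smallest one whenever $a_n>2a_1$. For example, let $a_i=i$. The weights are then counted by integer partitions, and the Hardy--Ramanujan formula gives $\kappa_i\sim\frac{3}{2\pi^2}\ln^2i$. The volume of the reachset decays at rate $n(n+1)/2$, and that of the smallest ellipsoid at a rate of only about $\frac3{2\pi^2}n\ln^2n$. The volume of the Lagrangian ellipsoid has growth rate $n(n-5)/2$.

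\subsection{Splitting the Reachset}
A natural way to reduce wrapping is to cut the longest directions down to a common length $e^{-\theta t}$. To compare this strategy with arbitrary covers, we group the monomials whose weights are made equal by the cutting.

\begin{definition}[Pattern]\label{def:pattern}
Let $0<b_1=\dots=b_k<b_{k+1}\le\dots\le b_n$. A \emph{block of degree $p$} consists of all nonzero multi-indices $(\beta,\beta')\in\N^k\times\N^{n-k}$ with $|\beta|=p$ and a fixed $\beta'$. List the blocks by nondecreasing weight, breaking ties arbitrarily. Let $\cL$ be the block in which the number of listed multi-indices reaches $n$, let $\cA$ be the union of the earlier blocks, and put $l=n-|\cA|$. We call $(k,\cA,\cL)$ a \emph{pattern} of $b$.

The pattern is \emph{exceptional} if $\cL$ has degree $1$ and $l<k$. In that case let $\cS=\{(e_i,\beta'):i\le l\}\subset\cL$. Define
\[
d=\sum_{\alpha\in\cA\cup\cS}\alpha\quad\text{if the pattern is exceptional},\qquad
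d=\sum_{\alpha\in\cA}\alpha+\frac{l}{|\cL|}\sum_{\alpha\in\cL}\alpha\quad\text{otherwise}.
\]
\end{definition}
Every nonconstant proper divisor of a monomial in $\cA\cup\cL$ lies in $\cA$. All these monomials therefore have degree at most $n$, and there are finitely many patterns. The next lemma is the main geometric step.

\begin{lemma}\label{lem:curved}
For every pattern there are an integer $m\ge1$ and a nonzero real polynomial $\cI(P)$ in the coefficients $P_\alpha$, $\alpha\in\cA\cup\cL$, with the following properties.
\begin{itemize}\itemsep0em
\item[(a)] $\cI(AP)=(\det A)^m\,\cI(P)$ for every $n\times n$ matrix $A$.
\item[(b)] $\cI(P\circ\diag(r))=r^{md}\,\cI(P)$ for every $r\in(0,\infty)^n$.
\item[(c)] Let $P$ be a polynomial map of degree at most $q$ with $|\cI(P(z+\cdot))|\ge\iota^m>0$ for all $z\in[-1,1]^n$, where $\iota>0$. Then every convex body $K$ satisfies
\[
\vol K\ge c_{n,q}\,\iota\,\big(\vol\{z\in[-1,1]^n:P(z)\in K\}\big)^{d_1}.
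\]
\end{itemize}
\end{lemma}
Fix one such $\cI$ for each pattern. We call these polynomials and the minors the \emph{test polynomials}. The system is \emph{strongly nondegenerate} if Definition~\ref{def:nd} holds for all test polynomials.

\begin{theorem}[Splitting Law]\label{thm:split}
Given $h\ge0$, let $\theta\ge a_1$ solve $\sum_i(\theta-a_i)_+=h$, and put $b_i=\max(a_i,\theta)$. Then $\Wr_t(e^{ht})\le e^{w(b)t+o(t)}$, and ellipsoids achieve this bound. If the system is strongly nondegenerate and $b$ has a pattern that is not exceptional, then
\[
\Wr_t(e^{ht})\doteq e^{w(b)t}.
\]
With an exceptional pattern, the lower bound holds with rate $w(b)-\sum_{l<i\le k}(\theta-a_i)$. Exceptional patterns require $k\ge2$ and $n\ge k(k+3)/2+2$, so there are none for $n\le6$.
\end{theorem}
\noindent\emph{Proof sketch:} Boxes with sides $e^{-b_it}$ give the upper bound. Lemma~\ref{lem:curved} bounds the volume of a convex set from below by a power of the fraction of the reachset that it covers. Summing over the cover gives the lower bound.

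\medskip
The exception is not an artifact of the proof.

\begin{proposition}\label{prop:seven}
Let $a=(1,1,3,10,10,10,10)$ and $h=2$, so that $w(b)=23$. Every system with these rates satisfies $\Wr_t(e^{2t})\le e^{(23-1/14)t+o(t)}$.
\end{proposition}

The point at which wrapping disappears has no exceptions.

\begin{theorem}[Wrapping Threshold]\label{thm:threshold}
Let $h^\star=\sum_i(a_n/2-a_i)_+$. If $h\ge h^\star$, then $\Wr_t(e^{ht})\doteq1$. If $0\le h<h^\star$ and the system is strongly nondegenerate, then
\[
\Wr_t(e^{ht})\ge e^{2(h^\star-h)t/k-o(t)},\qquad k=\#\{i:2a_i<a_n\}.
\]
\end{theorem}
\noindent\emph{Proof sketch:} A piece of diameter $e^{-a_nt/2}$ bends by about the thickness $e^{-a_nt}$ of the reachset. For the converse we apply Lemma~\ref{lem:curved} to the pattern that records the curvature of the thinnest direction.

\medskip
Thus even a system that converges to a single equilibrium can require exponentially many zonotopes, polytopes or ellipsoids, however they are chosen.

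\subsection{Genericity}
\begin{theorem}[Genericity]\label{thm:generic}
\begin{itemize}\itemsep0em
\item[(a)] Take any system with a bounded regular center trajectory. For almost every sufficiently small polynomial map $g$ of degree at most $n$, the system written in the coordinates $x+g(x)$ is strongly nondegenerate.
\item[(b)] Let $f(x)=Ax+c+V\sigma(Wx+u)$, where $\sigma$ is real-analytic on $\R$ and not a polynomial. For Lebesgue-almost all $(A,c,V,W,u)$, every equilibrium is a nondegenerate center trajectory if there is at least one hidden neuron, and a strongly nondegenerate one if there are at least $n^2$. The same holds without the term $Ax$ if there are $n$ further neurons.
\end{itemize}
\end{theorem}
\noindent\emph{Proof sketch:} For (a), each test polynomial becomes a polynomial in $g$ whose norm is not exponentially small, and the Borel--Cantelli lemma applies. For (b), it becomes a nonzero analytic function of the weights. With one neuron, the minors are multiples of Cauchy determinants.

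\subsection{Horizon-Free Stochastic Guarantees}
The loss due to the metric can be removed by fitting the metric to the samples, as in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Reachtube with a sampled metric}\label{alg}
\begin{algorithmic}[1]
\REQUIRE initial ball $\cB_0$, tolerance $\mu>1$, sample size $N$
\STATE draw a set $\cU$ of $N$ independent uniform points on the surface of $\cB_0$
\FOR{each time step $t$}
\STATE advance $x_0$ and all $x\in\cU$ to time $t$
\STATE $M_t\leftarrow\arg\max\{\det M: M\succ0,\ \|\chi_t(x)-\bar x_t\|_M\le1\text{ for all }x\in\cU\}$
\STATE output $\widehat\cE_t=\{x:\|x-\bar x_t\|_{M_t}\le\mu\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence Rate]\label{thm:alg}
In regime (C) there is a constant $C_0$, depending only on $f$ and $\cB_0$, with the following property. Let $\mu\in(1,2]$, $\gamma\in(0,1)$ and
\[
N\ge C_0\,(\mu-1)^{-(n-1)/2}\ln\frac{2}{\gamma(\mu-1)}.
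\]
With probability at least $1-\gamma$, we have $\cR_t\subset\widehat\cE_t$ and $\vol\widehat\cE_t\le\mu^n\vol\cE_t$ for all real $t\ge0$ simultaneously.
\end{theorem}
\noindent\emph{Proof sketch:} At late times, every linear function of the state is close in relative error to one fixed finite-dimensional space of functions on $\cB_0$. A single net on the sphere therefore captures the maxima of all of them.

\medskip
Nondegeneracy is not needed here. Each step advances $N+1$ trajectories and solves one convex program. As in \cite{slr}, we treat numerical integration as exact. The constant $C_0$ is not explicit.

\section{Conclusions and Future Work}
Exact optimization does not remove the wrapping effect. Once the fastest rate exceeds twice the slowest, every convex enclosure generically wraps, and the Lagrangian metric adds a further exponential loss. For contracting systems, the second loss can be removed with a number of samples that does not grow with the horizon. Removing the first takes $e^{h^\star t+o(t)}$ convex pieces.

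We leave open the exact rate for exceptional patterns, and the version of Theorem~\ref{thm:split} in which overlaps between pieces are counted only once. It would also be useful to extend Theorem~\ref{thm:generic}(b) from equilibria to input-driven networks.

\begin{thebibliography}{99}\small\itemsep0em
\bibitem{althoff} M. Althoff, O. Stursberg, M. Buss. Reachability analysis of nonlinear systems with uncertain parameters using conservative linearization. \emph{CDC}, 2008.
\bibitem{barreira} L. Barreira, Y. Pesin. \emph{Nonuniform Hyperbolicity}. Cambridge University Press, 2007.
\bibitem{bp} E. Bombieri, J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 1989.
\bibitem{brudnyi} Y. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7, 1973.
\bibitem{burguet} D. Burguet. A proof of Yomdin--Gromov's algebraic lemma. \emph{Israel J. Math.} 168, 2008.
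\bibitem{chen} R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{dressler} U. Dressler, J. D. Farmer. Generalized Lyapunov exponents corresponding to higher derivatives. \emph{Physica D} 59, 1992.
\bibitem{gressman} P. Gressman. On the Oberlin affine curvature condition. \emph{Duke Math. J.} 168, 2019.
\bibitem{gromov} M. Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque} 145--146, 1987.
\bibitem{lrtng} S. Gruenbacher, J. Cyranka, M. Lechner, M. A. Islam, S. Smolka, R. Grosu. Lagrangian reachtubes: the next generation. \emph{CDC}, 2020. arXiv:2012.07458.
\bibitem{slr} S. Gruenbacher, R. Hasani, M. Lechner, J. Cyranka, S. Smolka, R. Grosu. On the verification of Neural ODEs with stochastic guarantees. \emph{AAAI}, 2021. arXiv:2012.08863.
\bibitem{gotube} S. Gruenbacher, M. Lechner, R. Hasani, D. Rus, T. Henzinger, S. Smolka, R. Grosu. GoTube: scalable stochastic verification of continuous-depth models. arXiv:2107.08467.
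\bibitem{kalinin} B. Kalinin, V. Sadovskaya. Normal forms for non-uniform contractions. \emph{J. Mod. Dyn.} 11, 2017.
\bibitem{kn} G. Kempf, L. Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732, 1979.
\bibitem{lew} T. Lew, R. Bonalli, M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.
\bibitem{liberzon} D. Liberzon, S. Mitra. Entropy and minimal bit rates for state estimation and model detection. \emph{IEEE Trans. Automat. Control} 63, 2018.
\bibitem{liu} J. Liu, I. Tabbara, H. Sibai, E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473.
\bibitem{lyapunov} A. M. Lyapunov. \emph{The General Problem of the Stability of Motion}. Kharkov, 1892.
\bibitem{mezic} I. Mezi\'c. Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry. \emph{J. Nonlinear Sci.} 30, 2020.
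\bibitem{neher} M. Neher, K. Jackson, N. Nedialkov. On Taylor model based integration of ODEs. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{oberlin} D. Oberlin. Affine dimension: measuring the vestiges of curvature. \emph{Michigan Math. J.} 51, 2003.
\bibitem{reissig} G. Rei{\ss}ig. Convexity of reachable sets of nonlinear ordinary differential equations. \emph{Autom. Remote Control} 68, 2007. arXiv:1211.6080.
\end{thebibliography}

\appendix
\section{Appendix}
Constants $c,C>0$ are independent of $t$ and may change from line to line. We write $B$ for the unit ball and $Q_t=\prod_i[-e^{-a_it},e^{-a_it}]$.

\subsection{Proof of Lemma~\ref{lem:exp}}
\noindent\textbf{Existence.} We must solve $\partial_tH_t+DH_t\,\Lambda y=f(H_t,t)$ formally. The terms of degree $0$ and $1$ hold by \eqref{eq:regular}. For $|\alpha|\ge2$, the vector $v=L_t^{-1}(H_t)_\alpha$ must satisfy
\[
\partial_tv=\big(\Lambda-(\alpha\cdot\lambda)I\big)v+r(t).
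\]
Here $r$ is a polynomial in $L_t^{-1}$, the coefficients of lower degree, and the derivatives of $f$ at $\bar x_t$. By induction, $r$ is subexponential. Each component has the form $\partial_tv_i=\epsilon_iv_i+r_i$. A subexponential solution is $\int_0^te^{\epsilon_i(t-\tau)}r_i(\tau)\,d\tau$ if $\epsilon_i\le0$, and $-\int_t^\infty e^{\epsilon_i(t-\tau)}r_i(\tau)\,d\tau$ if $\epsilon_i>0$.

\smallskip\noindent\textbf{Trajectories stay close.} Let $z(\tau)=\chi_\tau(x)-\bar x_\tau$ for $x\in\cB_0$. In regime (C), $|z(\tau)|\le Ce^{-c\tau}$ by assumption.

In regime (S), let $\lambda^+=\max(\lambda_1,0)$ and $y=L_\tau^{-1}z$. For $\tau\le t$ we have $\partial_\tau|y|\le\lambda^+|y|+e^{o(t)}|y|^2$ while $|z|\le1$. As long as $|y|\le2|y(0)|e^{\lambda^+t}$, the second term adds at most $e^{-(s-\lambda^+)t+o(t)}$ to the growth rate, and this has integral $o(1)$ over $[0,t]$. The bound therefore persists, and $|z(\tau)|\le e^{-ct}$ for all $\tau\le t$ when $t$ is large.

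In both regimes $\int_0^t|z|\,d\tau$ is bounded. By Liouville's formula, $\det D\chi_t(x)$ is within a constant factor of $\det F_t$, which gives the volume of $\cR_t$. By Gr\"onwall's inequality, the first two $x$-derivatives of $z(\tau)$ are $O(e^{C\tau})$.

\smallskip\noindent\textbf{Approximation.} Let $G_t$ be the degree-$q$ truncation of the formal inverse of $H_t-\bar x_t$, and let $\tilde f(z,t)=f(\bar x_t+z,t)-f(\bar x_t,t)$. The function
\[
R_t=\partial_tG_t+DG_t\,\tilde f-\Lambda G_t
\]
has no Taylor terms of degree at most $q$, so it is the Taylor remainder of $DG_t\,\tilde f$. For bounded $z$, its derivatives of order at most $2$ are bounded by $e^{o(t)}|z|^{q-1}$. Along a trajectory,
\[
\frac{d}{d\tau}\Big(e^{-\Lambda\tau}G_\tau(z(\tau))\Big)=e^{-\Lambda\tau}R_\tau(z(\tau)).
\]
In regime (C) the right side is integrable in $C^2(\cB_0)$ for large $q$. We let $\phi$ be the limit of the bracket as $\tau\to\infty$ and integrate over $[t,\infty)$. In regime (S) we let $\phi$ be its value at $\tau=0$ and integrate over $[0,t]$. In both cases $\phi(x_0)=0$, $D\phi(x_0)=L_0^{-1}$, and
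\[
\|G_t(z(t))-e^{\Lambda t}\phi\|_{C^2(\cB_0)}=O(e^{(C-cq)t}),
\]
with $c$ and $C$ independent of $q$. The polynomial $H_t^q(G_t(z))-\bar x_t-z$ has subexponential coefficients and no terms of degree at most $q$, so at $z=z(t)$ it obeys a bound of the same form. Applying $H_t^q$ and taking $q$ large proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:axes}}
By the inverse function theorem, $\phi(\cB_0)$ lies between two constant multiples of $e^{-st}[-1,1]^n$. For any fixed $\nu$ and large $q$, Lemma~\ref{lem:exp} thus gives
\begin{equation}\label{eq:sandwich}
H_t^q(cQ_t)\subset\cR_t+e^{-\nu t}B,\qquad \cR_t\subset H_t^q(CQ_t)+e^{-\nu t}B.
\end{equation}
The matrices $T_t$ of Definition~\ref{def:nd} preserve $Q_t$ up to constant factors. Replacing $H_t$ by $H_t\circ T_t$ and $L_t$ by $L_tT_t$ therefore changes only the constants in \eqref{eq:sandwich} and in the comparison $|F_t^{-1}v|\asymp|e^{-\Lambda t}L_t^{-1}v|$. We make this replacement in all lower bounds.

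Let $P$ be a polynomial map of degree at most $q$, and let $\mathbf P$ be the matrix with columns $P_\alpha$, $1\le|\alpha|\le q$. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:hull}
\max_{z\in[-1,1]^n}|\langle v,P(z)-P(0)\rangle|\asymp|\mathbf P^Tv|\qquad(v\in\R^n),
\end{equation}
with constants depending only on $n$ and $q$. So the symmetric convex hull of $P([-1,1]^n)-P(0)$ is, up to constant factors, an ellipsoid whose semi-axes are the singular values of $\mathbf P$.

By \eqref{eq:sandwich}, \eqref{eq:hull} and John's theorem, $\rho_i(\cE_t)$ equals the $i$-th singular value of $\mathbf H_t\diag(e^{-(\alpha\cdot a)t})$, up to constant factors and an error $O(e^{-\nu t})$. Take $\nu>a_n$. This singular value is at most $\|\mathbf H_t\|e^{-\kappa_i(a)t}$, which is the upper bound. The product of all $n$ singular values is at least the absolute determinant of the $n$ columns of smallest weight. Under nondegeneracy this is $e^{-t\sum_i\kappa_i(a)-o(t)}$, so each upper bound is attained.

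For $\cB_t$, let $\tilde H=L_t^{-1}(H_t^q-\bar x_t)=y+\cdots$. Its $i$-th component is at most $e^{o(t)}\max(e^{-a_it},e^{-2a_1t})$ on $CQ_t$. Since $e^{-\lambda_it}=e^{(a_i-s)t}$, we obtain
\[
\delta_t\le e^{-st+(a_n-2a_1)_+t+o(t)}.
\]
In the last component of $\tilde H$, the coefficient of $y_n$ is $1$. By Cramer's rule, the coefficient of $y_1^2$ is the minor with indices $e_1,\dots,e_{n-1},2e_1$, divided by $\det L_t$. Under nondegeneracy it has size $e^{-o(t)}$ at least, and \eqref{eq:sandwich} and \eqref{eq:hull} give the matching lower bound on $\delta_t$. The semi-axes of $\cB_t$ are $\delta_t$ times the singular values $e^{\lambda_it+o(t)}$ of $F_t$. \qed

\subsection{Proof of Lemma~\ref{lem:curved}}
We use two published results.

\smallskip\noindent\emph{Kempf--Ness theorem} \cite{kn}. In a rational representation of $SL_k(\mathbb C)$ with an $SU(k)$-invariant Hermitian norm, a nonzero vector that is a critical point of the norm on its orbit has a closed orbit. Consequently, some homogeneous invariant polynomial of positive degree does not vanish at it.

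\smallskip\noindent\emph{Yomdin--Gromov lemma} \cite{gromov,burguet}. An $n$-dimensional compact semialgebraic set $Z\subset[-1,1]^{2n}$ is a union of finitely many images of $C^n$ maps $(0,1)^j\to Z$, $j\le n$, whose derivatives of orders $1$ to $n$ are bounded by $1$. The number of maps depends only on $n$ and on the number and degrees of the polynomials defining $Z$.

\smallskip\noindent\textbf{Step 1: Construction.} Let $p$ be the degree of $\cL$. Let $\omega(P)$ be the vector of minors whose columns are all of $\cA$ and $l$ elements of $\cL$. We regard it as an element of $\bigwedge^l\mathrm{Sym}^p$, where $\mathrm{Sym}^p$ is the space of forms of degree $p$ in $y_1,\dots,y_k$.

If $l=|\cL|$, then $\omega$ is a single minor and we take $\cI=\omega$. If the pattern is exceptional, we take the minor with columns $\cA\cup\cS$. In both cases $m=1$.

In the remaining case $p\ge2$, and we follow the construction in \cite{gressman}. Give the complexification of $\mathrm{Sym}^p$ its $U(k)$-invariant inner product, in which monomials are orthogonal. Call a subspace with orthogonal projection $\Pi$ \emph{balanced} if the matrix $\big(\tr(\Pi\,y_i\partial_j)\big)_{i,j\le k}$ is scalar. This says that the wedge product of a basis is a critical point of the norm on its orbit. Orthogonal sums of balanced subspaces are balanced. There are two kinds of examples.
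\begin{itemize}\itemsep0em
\item The span of an orbit of monomials under cyclic shifts of $y_1,\dots,y_k$ is balanced. Indeed, for $i\ne j$ the operator $y_i\partial_j$ sends each monomial to a multiple of a different one, and the diagonal entries agree by symmetry.
\item The $k$ orthogonal lines spanned by the forms $\sum_j\xi^jy_j^p$, $\xi^k=1$, are balanced. The off-diagonal entries vanish because $y_iy_j^{p-1}$ is not a pure power when $p\ge2$ and $i\ne j$.
\end{itemize}
Add orbits of monomials that are not pure powers until the dimension lies in $[l-k,l]$. This is possible because each orbit has at most $k$ elements. Then add lines of the second kind to reach dimension $l$.

The Kempf--Ness theorem gives a homogeneous $SL_k$-invariant $I$ of degree $m\ge1$ that is nonzero on the wedge product of a basis of this subspace. The representation is defined over $\R$, so we may take $I$ to have real coefficients. Put $\cI=I\circ\omega$. It is nonzero at the complex map whose components are the monomials of $\cA$ and the basis forms multiplied by $y^{(0,\beta')}$. Hence $\cI$ is a nonzero polynomial.

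Property (a) is immediate. In the nonexceptional cases, a substitution $G\in GL_k$ in the first $k$ variables acts on each block separately and multiplies $\cI$ by $(\det G)^{md_1}$. Counting degrees in the other variables gives (b). In the exceptional case (b) is immediate as well. By (b), $md_1$ is an integer.

\smallskip\noindent\textbf{Step 2: Changing the first variable.} Let $\psi(y)=(g(y),y_2,\dots,y_n)$ with $g(0)=0$ and $\partial_1g(0)\ne0$. We claim that
\begin{equation}\label{eq:first}
\cI(P\circ\psi)=(\partial_1g(0))^{md_1}\,\cI(P).
\end{equation}
Let $G$ be the substitution that keeps only the part of $g$ that is linear in $y_1,\dots,y_k$. Every other term of $g$ has weight greater than $b_1$. So for $\alpha\in\cA\cup\cL$, the column $(P\circ\psi)_\alpha$ equals $(P\circ G)_\alpha$ plus a combination of columns of $P\circ G$ of strictly smaller weight. Those columns belong to $\cA$, and hence $\omega(P\circ\psi)=\omega(P\circ G)$.

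In the nonexceptional cases \eqref{eq:first} now follows from Step 1. In the exceptional case, $G$ multiplies the column $(e_1,\beta')$ by $\partial_1g(0)$ and adds multiples of it to the other columns of $\cL$. The full blocks in $\cA$ contribute $(\partial_1g(0))^{d_1-1}$, so \eqref{eq:first} holds again.

\smallskip\noindent\textbf{Step 3: Changing all variables.} Let $\varphi(0)=0$, $J=\det D\varphi(0)\ne0$ and $F=P\circ\varphi$. We claim that
\begin{equation}\label{eq:pole}
J^{md_1}\cI(P)\text{ is a polynomial in the Taylor coefficients of $\varphi$ and $F$ of degrees $1$ to $n$.}
\end{equation}
Treat these coefficients as independent variables. The expression equals $J^{md_1}\cI(F\circ\varphi^{-1})$, which is a polynomial divided by a power of $J$.

Now let $\tilde\varphi(\xi)=(\xi_1,\varphi_2(\xi),\dots,\varphi_n(\xi))$. Its Jacobian $\Delta$ at $0$ is a cofactor of $D\varphi(0)$. Where $\Delta\ne0$, the map $\psi=\varphi\circ\tilde\varphi^{-1}$ changes only the first variable and has Jacobian $J/\Delta$. By \eqref{eq:first},
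\[
J^{md_1}\cI(P)=\Delta^{md_1}\,\cI(F\circ\tilde\varphi^{-1}),
\]
which is a polynomial divided by a power of $\Delta$. The determinant $J$ is irreducible and does not divide $\Delta$. A rational function with both representations is therefore a polynomial, which proves \eqref{eq:pole}.

\smallskip\noindent\textbf{Step 4: Proof of (c).} Let $v>0$ be the volume of $\{z\in[-1,1]^n:P(z)\in K\}$. By John's theorem, some affine map $A$ sends $K$ into $[-1,1]^n$ and has $|\det A|\ge c/\vol K$. Apply the Yomdin--Gromov lemma to
\[
Z=\{(z,AP(z)):z\in\R^n\}\cap[-1,1]^{2n}.
\]
The number of charts depends only on $n$ and $q$, and each chart has the form $(\varphi,AP\circ\varphi)$. The images of the maps $\varphi$ cover a set of volume at least $v$. So one $n$-dimensional chart has $|\det D\varphi(\xi)|\ge cv$ at some point $\xi$.

The derivatives of $\varphi$ and $AP\circ\varphi$ at $\xi$ are bounded by $1$. Apply \eqref{eq:pole} to $AP(\varphi(\xi)+\cdot)$ and use (a). This gives
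\[
(cv)^{md_1}\,|\det A|^m\,\iota^m\le C,
\]
and (c) follows. \qed

\subsection{Proofs of Theorems~\ref{thm:split} and~\ref{thm:threshold}}
\noindent\textbf{Upper bound.} Cut $CQ_t$ into $\prod_i\lfloor e^{(b_i-a_i)t}\rfloor\le e^{ht}$ congruent boxes with sides $O(e^{-b_it})$. The Taylor coefficients of $H_t^q$ at their centers are uniformly subexponential. By \eqref{eq:hull}, the image of each box lies in an ellipsoid with semi-axes at most $e^{-\kappa_i(b)t+o(t)}$. This remains true after enlargement by $e^{-\nu t}$ if $\nu>b_n$. By \eqref{eq:sandwich} the enlarged ellipsoids cover $\cR_t$. The wrapping rate is thus at most
\[
h-\sum_i\kappa_i(b)+\sum_ia_i=w(b).
\]

\noindent\textbf{A lower bound from every pattern.} Assume strong nondegeneracy and take any pattern, not necessarily one of $b$. We claim that
\begin{equation}\label{eq:linear}
\liminf_{t\to\infty}\frac1t\ln\Wr_t(e^{ht})\ge\sum_ia_i-d\cdot a-(d_1-1)h.
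\end{equation}
Let $r_i=ce^{-a_it}$, with $c$ from \eqref{eq:sandwich}, and let $P=H_t^q\circ\diag(r)$. Points $y\in cQ_t$ are exponentially small, so $\cI(H_t^q(y+\cdot))$ differs from $\cI(H_t)$ by an exponentially small amount. By Lemma~\ref{lem:curved}(b), part (c) of that lemma applies to $P$ with $\iota=e^{-(d\cdot a)t-o(t)}$.

Take a cover of $\cR_t$ by $M\le e^{ht}$ convex sets. Intersect each with a fixed ball containing the reachsets, and take its closed $e^{-\nu t}$-neighborhood. This adds at most $O(e^{(h-\nu)t})$ to the total volume. The new sets cover $P([-1,1]^n)$, so the volumes $v_j$ of their preimages in the cube sum to at least $1$. The lightest block is $\{e_1,\dots,e_k\}$, so $d_1\ge1$. By Lemma~\ref{lem:curved}(c) and convexity, the new sets have total volume at least
\[
c\,\iota\sum_jv_j^{d_1}\ge c\,\iota\,e^{-(d_1-1)ht}.
\]
Choosing $\nu>d\cdot a+d_1h$ and dividing by $\vol\cR_t$ proves \eqref{eq:linear}.

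\smallskip\noindent\textbf{Theorem~\ref{thm:split}.} For a pattern of $b$ we have $d\cdot b=\sum_i\kappa_i(b)$ and $h=\sum_{i\le k}(\theta-a_i)$. The right side of \eqref{eq:linear} therefore equals
\[
w(b)-\sum_{i\le k}(d_1-d_i)(\theta-a_i).
\]
If the pattern is not exceptional, then $d_1=\dots=d_k$. If it is exceptional, then $d_1-d_i$ is $0$ for $i\le l$ and $1$ for $l<i\le k$. This gives both lower bounds.

An exceptional pattern has $k>l\ge1$. It also has $\beta'\ne0$, since otherwise $\cL$ is the first block and $l=n\ge k$. The linear and quadratic monomials in $y_1,\dots,y_k$, and the monomial $y^{(0,\beta')}$, are then strictly lighter than $\cL$. Hence $n>|\cA|\ge k+k(k+1)/2+1$. \qed

\smallskip\noindent\textbf{Theorem~\ref{thm:threshold}.} If $h\ge h^\star$, then $\theta\ge a_n/2$, so $b_n\le2b_1$ and $w(b)=0$. The upper bound and $\Wr_t\ge1$ give the first claim.

If $h<h^\star$, then $k=\#\{i:2a_i<a_n\}$ lies between $1$ and $n-1$. Use the pattern of the auxiliary weights equal to $2$ for $i\le k$, to $3$ for $k<i<n$, and to $5$ for $i=n$. It has $\cA=\{e_1,\dots,e_{n-1}\}$ and $l=1$, and $\cL$ consists of the quadratic monomials in $y_1,\dots,y_k$. So $d_i=1+2/k$ for $i\le k$, $d_i=1$ for $k<i<n$, and $d_n=0$. The right side of \eqref{eq:linear} is
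\[
a_n-\frac2k\sum_{i\le k}a_i-\frac{2h}k=\frac2k(h^\star-h).
\]
This is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:seven}}
Here $b=(2,2,3,10,10,10,10)$. The set $\cA$ consists of $y_1,y_2,y_3,y_1^2,y_1y_2,y_2^2$, with total weight $19$, and $\cL=\{y_1y_3,y_2y_3\}$. The two sets $\cA\cup\{y_iy_3\}$ have weight $24$. Every other set of seven nonconstant monomials has weight at least $25$.

Let $\eta=1/14$. Cut $CQ_t$ in its first two coordinates into $O(e^{(2-2\eta)t})$ square cells of side $e^{-(2-\eta)t}$. The pair of minors $\omega=(\omega_1,\omega_2)$ with columns $\cA\cup\{y_iy_3\}$ transforms as a vector under rotations of the $(y_1,y_2)$-plane. In each cell, rotate the coordinates so that $\omega_2=0$ for the Taylor coefficients of $H_t^q$ at the center. Then cover the cell by $O(e^{2\eta t})$ strips with sides $O(e^{-b_i't})$, where $b'=(2+\eta,2-\eta,3,10,10,10,10)$. After enlarging the cells by a constant factor, there are at most $e^{2t}$ strips in total.

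By \eqref{eq:hull} and the Cauchy--Binet formula, the convex hull of the image of a strip has volume at most a constant times the largest $7\times7$ determinant of rescaled Taylor coefficients at the center of the strip. There are three cases.
\begin{itemize}\itemsep0em
\item The columns $\cA\cup\{y_1y_3\}$ have $b'$-weight $24+\eta$.
\item The columns $\cA\cup\{y_2y_3\}$ have $b'$-weight $24-\eta$, but $|\omega_2|\le e^{-(2-\eta)t+o(t)}$ near the cell.
\item All other sets of columns have $b'$-weight at least $25(1-\eta/2)>24+\eta$.
\end{itemize}
So each hull has volume at most $e^{-(24+\eta)t+o(t)}$, also after enlargement by $e^{-\nu t}$ with $\nu=25$. Since $\sum_ia_i=45$, the wrapping rate is at most $2-(24+\eta)+45=23-\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}
\noindent\textbf{Part (a).} For small $g$, the map $\mathrm{id}+g$ is a diffeomorphism on a large ball containing the center trajectory. The transformed system has the same exponents and has the expansion $(\mathrm{id}+g)\circ H_t$. For a test polynomial $\cI$, the function
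\[
\Phi_t(g)=\cI\big((\mathrm{id}+g)\circ H_t\big)
\]
is a polynomial in the coefficients of $g$, of degree at most some $D$ independent of $t$.

Fix $P^*$ with $\cI(P^*)\ne0$. Let $\mathrm{id}+g_t$ be the degree-$n$ Taylor polynomial of $P^*\circ H_t^{-1}$ at $\bar x_t$. Its coefficients are subexponential because $\bar x_t$ is bounded, and $\Phi_t(g_t)=\cI(P^*)$. Hence $\sup|\Phi_t|\ge e^{-o(t)}$ on any fixed ball of coefficients.

By the Remez inequality \cite{brudnyi}, the set where $|\Phi_t|\le\epsilon\sup|\Phi_t|$ has relative measure at most $C\epsilon^{1/D}$ in that ball. For each $\epsilon'>0$, the measures of the sets $\{|\Phi_{t_j}|\le e^{-\epsilon't_j}\}$ are thus summable over $j$. The Borel--Cantelli lemma, applied for all rational $\epsilon'$ and all test polynomials, proves (a) with $T_t=I$.

\smallskip\noindent\textbf{Part (b): parameters.} A network together with an equilibrium $x^*$ is determined by $x^*$, the matrix $J=Df(x^*)$, and $V$, $W$ and $u'=Wx^*+u$. The map from these data to $(A,c,V,W,u)$ is smooth between spaces of equal dimension, so it sends null sets to null sets. By Fubini's theorem it suffices to treat almost every $J$ and, for such $J$, almost every $(V,W,u')$.

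For almost every $J$, the eigenvalues $\zeta_1,\dots,\zeta_n$ are linearly independent over $\mathbb Q$. Indeed, for a nonzero integer vector $e$, the product over permutations $\prod_\pi\sum_ie_i\zeta_{\pi(i)}$ is a nonzero polynomial in $J$. Fix such a $J$, order the eigenvalues by decreasing real part, and use complex eigen-coordinates, so that $J=Z=\diag(\zeta)$ and $\Lambda=\operatorname{Re}Z$.

The equation $DH(y)Zy=f(H(y))$ has a unique formal solution $H=x^*+y+\cdots$. Its coefficients are polynomial in $V$ and $W$ and analytic in $u'$. Let $v_j$ be the columns of $V$ and $w_j$ the rows of $W$. For $|\alpha|\ge2$,
\begin{equation}\label{eq:firstorder}
H_\alpha=\big((\alpha\cdot\zeta)I-Z\big)^{-1}\sum_jv_j\,\sigma^{(|\alpha|)}(u_j')\frac{w_j^\alpha}{\alpha!}+O(|V|^2).
\end{equation}
If $\cI(H)\ne0$ for some complex $V,W$ and real $u'$, then $\cI(H)\ne0$ for almost all real $(V,W,u')$. We now find such values.

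\smallskip\noindent\textbf{One neuron.} Keep one neuron, with output vector $v$, and set the other output vectors to zero. For $|\alpha|\ge2$, the $i$-th entry of $H_\alpha$ is exactly $\varrho_\alpha v_i/(\alpha\cdot\zeta-\zeta_i)$ for a scalar $\varrho_\alpha$. By \eqref{eq:firstorder}, $\varrho_\alpha$ is not identically zero, because no derivative of $\sigma$ vanishes identically. Expand a minor along its linear columns, which are unit vectors. What remains is a product of factors $\varrho_\alpha$ and $v_i$ and a Cauchy determinant $\det\big(1/(\alpha\cdot\zeta-\zeta_i)\big)$. The latter is nonzero because the numbers $\alpha\cdot\zeta$ are distinct.

\smallskip\noindent\textbf{At least $n^2$ neurons.} A test polynomial that is not a minor has $p\ge2$. The block of degree $p-1$ with the same $\beta'$ then lies in $\cA$. So $|\cL|\le k|\cA|$, and $\cI$ involves at most $(n+1)(n-1)<n^2$ multi-indices.

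The functions $(w,u')\mapsto\sigma^{(|\alpha|)}(u')w^\alpha$ are linearly independent. We can therefore choose $(w_j,u_j')$ so that their evaluation matrix, over the nonlinear $\alpha$ involved, has full column rank. By \eqref{eq:firstorder}, the map from $V$ to these coefficients $H_\alpha$ is a submersion at $V=0$, and its image has interior. By Lemma~\ref{lem:curved}(a), $\cI$ does not vanish identically on series with linear part $y$. Hence $\cI(H)\ne0$ for some $V$.

\smallskip\noindent\textbf{No linear term.} Let $(V_1,W_1,u_1')$ describe the $n$ further neurons. Off the null set where $D_1=\diag(\sigma'(u_1'))W_1$ is singular, we may use $J$ as a parameter in place of $V_1$. For fixed $J$, the value $\cI(H)$ times a power of $\det D_1$ is analytic in the other parameters. Take $u_1'$ with all entries of $\sigma'(u_1')$ nonzero, and let $W_1=\epsilon I$. Then $V_1=O(1/\epsilon)$, and these neurons contribute $O(\epsilon)$ to the nonlinear Taylor coefficients of $f$. As $\epsilon\to0$, $\cI(H)$ tends to its value for the network with a linear term, so it is not identically zero.

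\smallskip\noindent\textbf{Return to real coordinates.} There is a complex matrix $U$, acting within conjugate pairs and hence commuting with $\Lambda$, such that $H\circ U$ is real in the original state coordinates. The matrices $O_t=U^{-1}e^{(Z-\Lambda)t}U$ are real rotations, and $H_t=H\circ UO_t$ is an expansion.

For each required $\cI$, the function $T\mapsto\cI(H\circ UT)$ is a polynomial on the matrices commuting with $\Lambda$, and it is nonzero at $U^{-1}$. So there is a real invertible $T$ in this space at which none of these finitely many polynomials vanishes. Definition~\ref{def:nd} holds with $T_t=O_t^{-1}T$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
For $t\ge0$ and a unit vector $v$, let $g(x)=\langle v,\chi_t(x)-\bar x_t\rangle$. We claim that
\begin{equation}\label{eq:bernstein}
\|g\|_{C^2(\cB_0)}\le C\max_{\cB_0}|g|,
\end{equation}
with $C$ independent of $t$ and $v$.

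Apply Lemma~\ref{lem:exp} with $\nu>a_n$. For large $t$, $g$ is within $e^{-\nu t}$ of $\pi\circ\phi$ in $C^2$, where $\pi(y)=\langle v,H_t^q(e^{\Lambda t}y)-\bar x_t\rangle$. The linear part of $\pi$ has norm $|e^{\Lambda t}L_t^Tv|\ge e^{-a_nt-o(t)}$, so the error is $o(\|\pi\|)$, uniformly in $v$. Since $\phi(\cB_0)$ has interior, both $\max|\pi\circ\phi|$ and $\|\pi\circ\phi\|_{C^2}$ are norms on the polynomials of degree at most $q$. They are equivalent, which proves \eqref{eq:bernstein} for all $t$ beyond some $t^*$. For $t\le t^*$ it follows by compactness, because $g$ is never identically zero.

Since $D\chi_t$ is invertible, $g$ has no critical points, and $|g|$ is largest at a point $x^\star$ of the boundary sphere. The tangential derivative of $g$ vanishes there. Suppose every point of the sphere is within angle $\eta$ of $\cU$. Taylor's theorem along a great circle from $x^\star$, together with \eqref{eq:bernstein}, gives
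\[
\max_\cU|g|\ge(1-C\eta^2)\max_{\cB_0}|g|\ge\frac1\mu\max_{\cB_0}|g|\qquad\text{for }\eta=c\sqrt{\mu-1}.
\]
This holds for every $v$ and $t$. Hence $\cR_t-\bar x_t$ lies in $\mu$ times the symmetric convex hull of $\chi_t(\cU)-\bar x_t$, and so $\cR_t\subset\widehat\cE_t$. Moreover $\cE_t$ contains $\chi_t(\cU)$, so its metric is feasible in Algorithm~\ref{alg}. This gives $\vol\widehat\cE_t\le\mu^n\vol\cE_t$.

Finally, the sphere is covered by $C\eta^{1-n}$ caps of angular radius $\eta/2$, each of probability at least $c\eta^{n-1}$. The probability that one of them contains no sample is at most $C\eta^{1-n}\exp(-cN\eta^{n-1})$. For the stated $N$ and large enough $C_0$, this is at most $\gamma$. \qed

\end{document}
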